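\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\ii}{\mathrm i}
\newcommand{\be}{\mathbf e}
\newcommand{\bu}{\mathbf u}
\newcommand{\db}{\bar\partial}
\newcommand{\spanop}{\operatorname{span}}

\title{Exact Delay Closure of Point Observables for Generically Forced Nonlinear Heat and 2D Navier--Stokes Equations on the Torus}
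\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the values of a solution at a single point obey a finite recurrence when the governing equation is nonlinear. Two periodic problems are treated: the heat equation with a fixed dissipative polynomial reaction of degree at least three, in dimension $d\geq2$, and the two-dimensional Navier--Stokes equations. For a residual set of smooth steady forces, we prove that every point sensor, at every sampling interval, satisfies an exact continuous recurrence on the global attractor. Any order above $4D+2d+4$ suffices, where $D$ is the Lyapunov dimension. In the worst case over these forces, the order is optimal up to a constant for the heat equation. For Navier--Stokes flow with Grashof number $G$ it is $O(G^{2/3}\log^{1/3}G)$, and the power of $G$ is optimal. The same readings separate all states on the attractor, except possibly pairs that are both periodic under the sampling map.
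\end{abstract}

\section{Introduction}

An experiment on a diffusing or flowing medium often records one number at each sampling time, such as the temperature or a velocity component at the tip of a probe. The readings $y_k$ have an exact delay closure of order $r$ if
\begin{equation}\label{closure}
 y_{k+1}=F(y_k,\dots,y_{k-r+1})
\end{equation}
with one function $F$ for all solutions under consideration. Flow map learning fits such recurrences to data \cite{CX}. For linear systems, Krylov space arguments give exact closures whose order can be as large as the number of unknowns \cite{LX,HXZ}. Han, Xiu, and Zikatanov \cite{HXZ} point out that the orders needed in practice hardly depend on the mesh, for nonlinear as well as linear problems. They account for this by an approximate closure for the linear heat equation. For nonlinear systems, Liu and Xiu \cite{LX} obtain approximate closures under a hypothesis of diminishing ambiguity.

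Embedding theory does not settle the nonlinear case. The theorem of Takens \cite{Takens}, its fractal version \cite{SYC}, and its extensions to partial differential equations \cite{Rob05,KKZ} require a generic function of the whole state as the observable. Point values form a finite-dimensional family, about which these theorems say nothing, and work on sparse sensing therefore takes delay observability as an assumption \cite{TC}. One can instead fix the observable and perturb the entire dynamics \cite{NV}, but this does not preserve the form of the equation. Results on nodal values \cite{FT84,JT,FR} preserve both, at the price of a number of sensors that grows with the complexity of the flow. The closest earlier result is that of Kukavica and Robinson \cite{KR}. They distinguish the states on the attractors of the one-dimensional Ginzburg--Landau and Kuramoto--Sivashinsky equations by finitely many readings at two and four points, respectively.

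This paper uses one sensor and equally spaced samples in two or more dimensions. The equation is the periodic heat equation with a fixed dissipative polynomial reaction, or the periodic two-dimensional Navier--Stokes system. Only the steady force is taken to be generic, in the sense of Baire. Theorem~\ref{thm:main} shows that \eqref{closure} then holds on the global attractor \emph{for all sensors and all sampling intervals simultaneously}, with an order linear in the Lyapunov dimension. No hypothesis on periodic orbits or spectral gaps is needed. Theorem~\ref{thm:lower} shows that the order cannot be improved in the worst case, apart from a constant and, for Navier--Stokes flow, a logarithm.

The proof rests on a separation of scales. A small, rapidly oscillating change of the force shifts each reading by a nonlinear function of the local state. Once this oscillation is subtracted from the solution, what remains satisfies the original equation to much higher accuracy. The force can thus play the part of the generic observable in the box-counting argument of \cite{SYC}. The main difficulty is that finitely many samples require the shifts at \emph{any finite set} of distinct states to be linearly independent. We prove this by repeated perturbation. The algebra uses complex null directions, a device familiar from inverse problems, and Lie brackets, as in geometric control theory.

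Section~\ref{sec:setup} fixes the equations, and Section~\ref{sec:krylov} adapts the Krylov argument of \cite{HXZ} to nonlinear flow maps. Section~\ref{sec:perturb} develops the perturbation method. Section~\ref{sec:visible} proves the linear independence. The closure theorems follow in Section~\ref{sec:closure}.

\section{Problem Setup}\label{sec:setup}

Let $\T^d=\R^d/2\pi\mathbb Z^d$, and scale the diffusivity to one. The first equation is
\begin{equation}\label{heat}
 u_t=\Delta u+g(u)+f(x),\qquad x\in\T^d,\quad d\geq2,
\end{equation}
where $g$ is a fixed real polynomial of odd degree at least three with negative leading coefficient. The second is
\begin{equation}\label{ns}
 u_t+u\cdot\nabla u+\nabla p=\Delta u+f(x),\qquad \nabla\cdot u=0,\qquad x\in\T^2 .
\end{equation}
In \eqref{ns} we have $d=2$, and $u$ and $f$ are divergence free with mean zero. The state space $\cH$ is the Sobolev space $H^d(\T^d)$, with these constraints in the case of \eqref{ns}. Forces belong to the Fr\'echet space $\cF=\cH\cap C^\infty$. A subset of $\cF$ is \emph{residual} if it contains a countable intersection of open dense sets. Such a set is dense.

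A \emph{sensor} is a point $x^*\in\T^d$ together with a unit vector $\be\in\R^2$ for \eqref{ns}, or with $\be=1$ for \eqref{heat}. Its readings at the sampling interval $\tau>0$ are
\[
 y_k=\be\cdot u(x^*,k\tau).
\]

We use the following standard properties of both equations \cite{Henry,Temam}.
\begin{itemize}
\item[(P1)] The flow map $\Phi_t$, $t>0$, is $C^1$ jointly in the state and the force, and its derivative $\Phi_t'(u)$ is compact. Bounded sets have bounded orbits and are attracted by a compact invariant set $\cA_f$, on which $\Phi_t$ is bijective. We identify a point of $\cA_f$ with the solution on $\T^d\times\R$ that passes through it at $t=0$.
\item[(P2)] If $f$ stays bounded in $H^m$, $m\geq d$, then each $\partial_t^ju$ is bounded in $H^m$, uniformly in $t$ and in $u\in\cA_f$. Hence, if $f_i\to f$ in $H^{B+d}$, $B\geq d$, any sequence $u_i\in\cA_{f_i}$ has a subsequence that converges in $C^B_{\rm loc}(\T^d\times\R)$ to an element of $\cA_f$.
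\item[(P3)] Consider two solutions on $[0,T]$ in a bounded subset of $\cH$, with possibly time-dependent forces. If their initial values and forces differ by at most $\delta$ in $\cH$, the solutions differ by $O(\delta)$ in $\cH$.
\item[(P4)] If $f$ is a trigonometric polynomial, the elements of $\cA_f$ are real analytic in $x$ \cite{FT89,FerT}.
\end{itemize}
Time derivatives lose no regularity in (P2) because the force is steady. Indeed, for $j\geq1$, $\partial_t^ju$ solves a linear parabolic equation in which $f$ does not appear, and smoothing lifts its $H^{m-2}$ bound to $H^m$.

For a compact operator with singular values $\sigma_1\geq\sigma_2\geq\cdots$ and for $j<D\leq j+1$, put $\omega_D=\sigma_1\cdots\sigma_j\sigma_{j+1}^{D-j}$. This quantity is submultiplicative. The \emph{Lyapunov dimension} is
\[
 D_f=\inf\Big\{D>0:\ \max_{u\in\cA_f}\omega_D(\Phi_T'(u))<1\text{ for some }T>0\Big\}.
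\]
By (P1) and (P2), each set $\{f:D_f<D\}$ is open. With $K=\max(0,\max g')$ and the Grashof number $G=\|f\|_{L^2}$, the trace estimates of \cite{Temam,CFT} give
\begin{equation}\label{dim}
 D_f\leq C_d(1+K)^{d/2}\ \text{ for \eqref{heat}},\qquad
 D_f\leq C(1+G)^{2/3}\log^{1/3}(2+G)\ \text{ for \eqref{ns}}.
\end{equation}
They are proved in $L^2$ and $H^1$, respectively. They carry over to $\cH$ because $\Phi_1'(u)$ maps those spaces into $\cH$, with a bound uniform on $\cA_f$.

\section{Krylov Spaces of a Nonlinear Flow Map}\label{sec:krylov}

A nonlinear map acts linearly on measures, and readings are linear functionals of measures. The semigroup Krylov space of \cite{HXZ} therefore has a nonlinear counterpart. Write $[w]$ for the unit mass at $w\in\cH$.

\begin{definition}[Krylov space of a pair]
For $u,v\in C(\R;\cH)$ and $\tau>0$, set
\[
 \nu_k=[u(k\tau)]-[v(k\tau)],\qquad \cK_r(u,v)=\spanop_\C\{\nu_0,\dots,\nu_{r-1}\}.
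\]
\end{definition}

\begin{lemma}[Deficient pairs]\label{lem:krylov}
Let $u\neq v$ belong to $\cA_f$, with $\dim\cK_r(u,v)<r$. Then each of $u,v$ has a period in $\{\tau,2\tau,\dots,2r\tau\}$. If their readings agree for $0\leq k<r$, they agree for all $k\geq0$.
\end{lemma}

\begin{proof}
Push-forward by $\Phi_\tau$ is linear and sends $\nu_k$ to $\nu_{k+1}$. Some $\nu_j$ with $j<r$ is a combination of its predecessors, so every $\nu_k$ lies in $\cK_r(u,v)$. The difference of the $k$th readings is the integral of $w\mapsto\be\cdot w(x^*)$ against $\nu_k$, which gives the second claim. Since $u(k\tau)\neq v(k\tau)$, both points lie in the support of $\nu_k$, and hence in a fixed set of at most $2r$ points. Injectivity of $\Phi_\tau$ gives the first claim.
\end{proof}

It remains to show that, for a generic force, pairs with $\dim\cK_r=r$ never have the same first $r$ readings.

\section{High-Frequency Perturbation of the Force}\label{sec:perturb}

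\subsection{Covering of Pseudo-Orbits}

The attractor moves with the force, so we need a covering that tolerates errors. The next lemma adapts the volume contraction method of \cite{DO,CI}.

\begin{lemma}[Robust covering]\label{lem:cover}
Let $D>D_f$. There are $T,C>0$ and a neighborhood $U$ of $\cA_f$ with the following property for all small $\delta>0$. The endpoints $v_0$ of all sequences $(v_i)_{i\leq0}$ in $U$ with $\|v_i-\Phi_Tv_{i-1}\|_\cH\leq\delta$ can be covered by $C\delta^{-D}$ sets of diameter at most $C\delta$.
\end{lemma}

\begin{proof}
Let $j<D\leq j+1$, and let $\sigma_i(v)$ be the singular values of $\Phi_T'(v)$. For $\alpha_0>0$ put
\[
 \alpha(v)=\max(\sigma_{j+1}(v),\alpha_0),\qquad n(v)=\prod_{i\leq j}\max(1,\sigma_i(v)/\alpha(v)).
\]
The image of the unit ball under $\Phi_T'(v)$ is covered by $C_Dn(v)$ balls of radius $2\alpha(v)$. Let $\beta(v)$ be the integer power of $2$ in $[8\alpha(v),16\alpha(v))$. As $\alpha_0\to0$, $n\alpha^D$ tends to $\omega_D(\Phi_T')$ uniformly on $\cA_f$. Choose $T$ large, then $\alpha_0$ small, then $U$ and $\rho_0$ small, so that
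\[
 2C_Dn\beta^D\leq\tfrac12\quad\text{and}\quad\beta\leq\tfrac12\qquad\text{on }U.
\]
We also require that $\Phi_T'$ vary by at most $\alpha_0$ on segments of length $\rho_0$ starting in $U$, and that $U$ be a finite union of sets of diameter at most $\rho_0$. These sets form generation zero and are assigned the size $\rho_0$.

Let $E\subset U$ have size $\rho\leq\rho_0$ and diameter at most $\rho$. On $E$ the function $\alpha$ varies by a factor of at most two, so $\beta$ takes at most two values. For each value pick a point $v\in E$ where it is taken. Linearization at $v$ shows that the closed $\alpha_0\rho$-neighborhood of $\Phi_TE$ is covered by $C_Dn(v)$ balls of radius $4\alpha(v)\rho$. Their intersections with $U$ are children of $E$, of size $\beta(v)\rho$. The sum of $(\text{size})^D$ at least halves in each generation. Hence only $O(\delta^{-D})$ sets in all generations have size above $\delta/\alpha_0$.

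Given a sequence $(v_i)$, let $l$ be the least integer with $\rho_0\beta(v_{-1})\cdots\beta(v_{-l})\leq\delta/\alpha_0^2$. This product exceeds $\delta/\alpha_0$. Start from a set of generation zero that contains $v_{-l}$. From a set containing $v_{i-1}$, pass to a child of ratio $\beta(v_{i-1})$ containing $v_i$. This is possible because every size $\rho$ encountered satisfies $\alpha_0\rho>\delta$. The last set contains $v_0$ and has size in $(\delta/\alpha_0,\delta/\alpha_0^2]$.
\end{proof}

\subsection{Response Symbols}

Write $u=S\psi$, where $S$ is the identity for \eqref{heat} and $S=\nabla^\perp=(-\partial_{x_2},\partial_{x_1})$ for \eqref{ns}. The equations become
\begin{equation}\label{scalar}
 \Delta\psi-\psi_t+g(\psi)=-f,\qquad
 \Delta^2\psi-\Delta\psi_t-u\cdot\nabla\Delta\psi=-\operatorname{curl}f .
\end{equation}
Let $L$ be the linearization of the left side in $\psi$. Its principal symbol $L_0(\xi)$ is $-|\xi|^2$ or $|\xi|^4$.

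Let $\cR$ be the algebra of complex polynomials in $u$ and its space-time derivatives. These are formal variables, subject only to incompressibility in the case of \eqref{ns}. We write $P[u](x,t)$ for the value of $P\in\cR$ on a function $u$.

We have $e^{-\ii\xi\cdot x}Le^{\ii\xi\cdot x}=L_0(\xi)(1-Q_1-\dots-Q_4)$. Here $Q_j$ is homogeneous of degree $-j$ in $\xi$. It is a differential operator of order at most $j$, and its coefficients contain at most $j$ derivatives of $u$. With $Q=\sum Q_j$, the classical parametrix
\[
 a=\sum_{n\geq0}Q^n1=\sum_{j\geq0}a_j(\xi)
\]
is the formal solution of
\begin{equation}\label{parametrix}
 L(e^{\ii\xi\cdot x}a)=L_0(\xi)e^{\ii\xi\cdot x}.
\end{equation}
The term $a_j\in\cR\otimes\C[\xi,|\xi|^{-2}]$ has degree $-j$ and contains at most $j$ derivatives of $u$.

\begin{definition}[Response symbol]
For $P\in\cR$, write the first variation of $P$ in the direction $\delta\psi=e^{\ii\xi\cdot x}a$ as $e^{\ii\xi\cdot x}\cD P$. Thus $\cD P$ is a formal series of homogeneous terms in $\xi$, with degrees bounded above. The map $\cD$ obeys the Leibniz rule, and
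\begin{equation}\label{commute}
 \cD\partial_{x_j}P=(\ii\xi_j+\partial_{x_j})\cD P,\qquad \cD\partial_tP=\partial_t\cD P .
\end{equation}
\end{definition}

\subsection{Removal of Coincidences}

Fix $n\geq1$, a compact set $\Theta\subset\R^s$, and a Lipschitz map $x:\Theta\to\T^d$. A \emph{test map} $\Gamma(\bu,\theta)$, where $\bu=(u_1,\dots,u_n)$, has finitely many complex components. Each is a finite sum of terms
\[
 \kappa(\theta)\,P[u_i](x(\theta),t(\theta)),
\]
with $P\in\cR$ and with Lipschitz functions $\kappa$ and $t\geq0$. The point $x(\theta)$ is common to all terms. Replacing every $P$ by $\cD P$ gives a vector $\cD\Gamma$ of formal series with complex coefficients. The dimension of the span of these series is the \emph{rank} of $\Gamma$ at $(\bu,\theta)$. It is lower semicontinuous.

Let $Z\subset C(\R;\cH)^n\times\Theta$ be closed under locally uniform convergence, and put $Z_f=Z\cap(\cA_f^n\times\Theta)$. By (P2), $Z_f$ is compact in the $C^\infty_{\rm loc}$ topology.

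\begin{proposition}[Removal of zeros]\label{prop:remove}
The set of $f\in\cF$ for which $\Gamma$ has no zero in $Z_f$ is open. Its closure contains every $f$ such that, for some integer $r>2(nD_f+s)$, the rank of $\Gamma$ is at least $r$ at each zero in $Z_f$.
\end{proposition}

\begin{proof}
Openness follows from (P2). Let $f$ satisfy the rank condition.

\emph{Step 1: the perturbation.} Choose $D>D_f$ and $\gamma>0$ with
\begin{equation}\label{gap}
 (1-2\gamma)r>2(nD+s).
\end{equation}
Let $m_0$ bound the order of the derivatives of $u$ in $\Gamma$, and fix an integer $m\geq\max(m_0+d+4,m_0/\gamma)$. By compactness there is $J\geq0$ such that the rank condition survives when terms of degree below $-J$ are discarded. Let $M\geq J+m+1$ be a large integer, fixed in Step~4.

Write $a^M=\sum_{j\leq M}a_j$, and define $\cD^M$ with $a^M$ in place of $a$. Then $\cD^M\Gamma$ and $\cD\Gamma$ agree in degrees $\geq-J$. We can write
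\[
 \cD^M\Gamma(\xi)=\sum_l\Gamma^l(\bu,\theta)\,\chi_l(\xi)
\]
with finitely many linearly independent homogeneous rational functions $\chi_l$. Choose a finite set $\Xi\subset\mathbb Z^d\setminus\{0\}$ on which they remain independent.

For a large integer $N$, set
\[
 B=M+m+1,\qquad \varepsilon=N^{-B-d-4},\qquad \delta=N^{-2M}.
\]
For $\eta$ in the unit ball of $\C^\Xi$, define
\[
 f_\eta=f+\varepsilon S\operatorname{Re}\sum_{\xi\in\Xi}\eta_\xi|N\xi|^2e^{\ii N\xi\cdot x},\qquad
 w_\eta[u]=S\operatorname{Re}\sum_{\xi\in\Xi}\eta_\xi e^{\ii N\xi\cdot x}a^M[u](N\xi).
\]
Constants below are independent of $N$ and $\eta$. We have $\|f_\eta-f\|_{H^{B+d}}=O(1/N)$. Thus $f_\eta$ lies in any prescribed neighborhood of $f$ in $\cF$ if first $M$ and then $N$ is large.

\emph{Step 2: subtraction of the oscillation.} Let $u\in\cA_{f_\eta}$. By (P2), $u$ is bounded in $C^B(\T^d\times\R)$. Hence $\|w_\eta[u]\|_{C^j}=O(N^{j+1})$ for $j\leq m$, and
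\[
 \tilde u=u-\varepsilon w_\eta[u]
\]
is bounded in $C^m$. Insert $\tilde u$ into \eqref{scalar} and expand about $u$. The expression $(1-Q)a^M-1$ has only terms of degrees $-M-4$ through $-M-1$. The linear term of the expansion therefore cancels the added force up to $O(\varepsilon N^{3+d-M})$ in $C^d$. The remaining terms are $O(\varepsilon^2N^{4+d})$ in $C^d$. Both errors are $o(\delta)$. So $\tilde u$ solves the equation with a time-dependent force that is within $o(\delta)$ of $f$ in $\cH$.

By (P2) and (P3), for large $N$ the sequence $(\tilde u(iT))_{i\leq0}$ satisfies the conditions of Lemma~\ref{lem:cover} for the unperturbed force. Take products of $n$ sets from that lemma with subsets of $\Theta$ of diameter at most $\delta$. This gives $O(\delta^{-nD-s})$ \emph{cells}, independent of $\eta$, that cover all possible $(\tilde\bu(0),\theta)$.

\emph{Step 3: two zeros in one cell.} Let $(\bu,\theta)\in Z_{f_\eta}$ and $(\bu',\theta')\in Z_{f_{\eta'}}$ be zeros of $\Gamma$ that belong to the same cell. Let $u,u'$ be corresponding entries of $\bu,\bu'$. Take norms on $\T^d\times[0,T_1]$, where $T_1$ exceeds all times in $\Gamma$. By (P3) and interpolation with $C^m$,
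\[
 \|\tilde u'-\tilde u\|_{C^0}=O(\delta),\qquad \|\tilde u'-\tilde u\|_{C^{m_0}}=O(\delta^{1-\gamma}).
\]
Also $\|u'-u\|_{C^0}=O(\delta+\varepsilon N)=O(N^{-B})$. Interpolation with $C^B$ gives $\|u'-u\|_{C^j}=O(N^{j-B})$ for $j\leq B$. Since $a_j$ has degree $-j$ and contains at most $j$ derivatives,
\[
 \|a^M[u'](N\xi)-a^M[u](N\xi)\|_{C^i}=O(N^{i-B}),\qquad i\leq m_0+1 .
\]
It follows that $\varepsilon\|w_{\eta'}[u']-w_{\eta'}[u]\|_{C^{m_0}}=O(\delta)$, and hence
\[
 u'-u=\varepsilon w_{\eta'-\eta}[u]+O(\delta^{1-\gamma})\quad\text{in }C^{m_0}.
\]
Let $\Lambda$ be the real-linear map that sends $\eta''\in\C^\Xi$ to the variation of $\Gamma$ at $(\bu,\theta)$ in the direction $(w_{\eta''}[u_i])_{i\leq n}$. We have $\|u'-u\|_{C^{m_0}}^2=O(\delta)$ and $|\theta'-\theta|\leq\delta$. Taylor's formula between the two zeros gives
\begin{equation}\label{slab}
 |\Lambda(\eta'-\eta)|=O(\delta^{1-\gamma}/\varepsilon).
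\end{equation}

\emph{Step 4: the volume count.} For the coordinate vector $1_\xi$ of $\C^\Xi$,
\[
 \Lambda1_\xi-\ii\Lambda(\ii1_\xi)=e^{\ii N\xi\cdot x(\theta)}\sum_lN^{\deg\chi_l}\,\Gamma^l(\bu,\theta)\chi_l(\xi).
\]
By the choice of $\Xi$, the vectors $\Gamma^l$ with $\deg\chi_l\geq-J$ are complex combinations of the columns of $\Lambda$, with coefficients $O(N^J)$. As $N\to\infty$, zeros in $Z_{f_\eta}$ have subsequences converging in $C^B_{\rm loc}$ to zeros in $Z_f$. The $r$th singular value of the matrix formed by these $\Gamma^l$ is therefore bounded below. Consequently the real map $\Lambda$ satisfies $\sigma_r(\Lambda)\geq cN^{-J}$.

In each cell that contains a zero for some $\eta$, fix one such zero. By \eqref{slab}, all $\eta'$ with a zero in that cell lie in a set of volume $O((N^J\delta^{1-\gamma}/\varepsilon)^r)$. The total over the cells is at most
\[
 CN^{-M[(1-2\gamma)r-2(nD+s)]+r(m+d+5+J)} .
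\]
By \eqref{gap} the exponent is negative for large $M$. For large $N$, some $\eta$ therefore admits no zero.
\end{proof}

\section{Visibility of Distinct States}\label{sec:visible}

We now show that, for a generic force, distinct states have linearly independent response symbols at every sensor. The algebraic input is a chain of subspaces of $\cR$. The sensor sees the bottom of the chain, and Proposition~\ref{prop:remove} moves independence down one level at a time. A linear functional on $\cR$ acts on series coefficientwise.

\begin{proposition}[Visibility chain]\label{prop:chain}
There are subspaces $W_0\subset W_1\subset\cdots$ of $\cR$ such that the following hold for every linear functional $\ell$ on $\cR$.
\begin{itemize}
\item[(i)] If $\ell|_{W_0}\neq0$, then $\ell(\cD(\be\cdot u))\neq0$ for every $\be$.
\item[(ii)] If $\ell|_{W_j}=0$ and $\ell|_{W_{j+1}}\neq0$, then the space $\ell(\cD W_j)$ is infinite-dimensional.
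\item[(iii)] Suppose that
\begin{equation}\label{ell}
 \ell(P)=\sum_{i=1}^n\kappa_iP[u_i](x,0),\qquad \kappa\in\C^n\setminus\{0\},
\end{equation}
where the functions $u_i(\cdot,0)$ are distinct and real analytic. Then $\ell|_{W_j}\neq0$ for some $j$.
\end{itemize}
\end{proposition}

The proofs for the two equations share some notation. For orthonormal $e',e''\in\R^d$, the vector $\zeta=(e'+\ii e'')/2$ is null, that is, $\zeta\cdot\zeta=0$. Every nonzero null vector is a multiple of one of these. Restrict $\xi$ to the plane of $e',e''$, and put
\[
 \partial=\bar\zeta\cdot\nabla,\qquad \db=\zeta\cdot\nabla,\qquad \lambda=\ii\bar\zeta\cdot\xi,\qquad \mu=\ii\zeta\cdot\xi .
\]
Then $|\xi|^2=-4\lambda\mu$. Let $X_{p,l}P$ be the coefficient of $\lambda^p\mu^l$ in $\cD P$. Each $X_{p,l}$ is a derivation of $\cR$. We write $P^{(j)}=\db^jP$. We also use Dedekind's lemma: distinct unital ring homomorphisms into a field are linearly independent over that field.

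\subsection{The Heat Equation}

\begin{proof}[Proof of Proposition~\ref{prop:chain} for \eqref{heat}]
Put $q=g'(u)$, and let $\Delta_\perp$ be the Laplacian transverse to the plane. Equation \eqref{parametrix} reads
\[
 [4(\lambda+\partial)(\mu+\db)+\Delta_\perp-\partial_t+q]\,a=4\lambda\mu .
\]
Expansion in $\lambda^{-1}$ and \eqref{commute} give
\begin{equation}\label{heatsymbol}
 \cD u^{(j)}=(\mu+\db)^ja=\mu^j-\frac1{4\lambda}(\mu+\db)^{j-1}q+O(\lambda^{-2}),
\end{equation}
where $(\mu+\db)^{-1}q=\sum_i(-1)^i\mu^{-i-1}q^{(i)}$.

Fix one null vector $\zeta_0$ as above, and put $\partial_0=\zeta_0\cdot\nabla$ and $\mu_0=\ii\zeta_0\cdot\xi$. Let $V_0=\C q$. Let $V_{j+1}$ be spanned by $V_j$ and its images under all $X_{p,l}$, for all $\zeta$. Set
\[
 W_j=\spanop\{\partial_0^kP:\ P\in V_j,\ k\geq0\}.
\]
Formula \eqref{heatsymbol} with $j=0$ and $\zeta=\zeta_0$ proves (i).

In the situation of (ii), there is $P\in V_j$ for which the series $s_i=\ell(\partial_0^i\cD P)$ are not all zero. Their degrees have a common upper bound, so $j_*=\max_i(\deg s_i-i)$ is attained on a finite set $I$. By \eqref{commute},
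\[
 \ell(\cD\partial_0^kP)=\sum_i\binom ki\mu_0^{k-i}s_i .
\]
This series has degree at most $k+j_*$. Its term of that degree is $\mu_0^k\sum_{i\in I}\binom ki\mu_0^{-i}s_i^{\rm top}$, where $s_i^{\rm top}$ is the leading term of $s_i$. The sum is a nonzero polynomial in $k$. For large $k$ the series thus have distinct degrees, which proves (ii).

For (iii), let $V=\bigcup V_j$. We claim that $V$ contains $\cB_\zeta=\C[u,u^{(1)},u^{(2)},\dots]$ for every $\zeta$. By \eqref{heatsymbol}, on $\cB_\zeta$ we have $X_{0,0}=\partial_u$ and $X_{-1,-i-1}=\pm\frac14q^{(i)}\partial_u$ for $i\geq0$. These operators and their commutators preserve $V\cap\cB_\zeta$. The operator $\partial_u$ commutes with $\db$, and $q$ and its $u$-derivatives span a space containing $1,u,u^2$. Repeated commutators with $\partial_u$ therefore yield $u^2\partial_u$ and all $u^{(i)}\partial_u$. Now $V$ contains $1$ and $u$. Applying $u^2\partial_u$ gives all powers of $u$, and applying the $u^{(i)}\partial_u$ gives all monomials. This proves the claim.

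Extend the $u_i(\cdot,0)$ holomorphically near $x$. Choose a small $v\in\C^d$ with $v\cdot\zeta_0\neq0$ such that the values $u_i(x+v,0)$ are distinct. The vector $v-\frac{v\cdot v}{2v\cdot\zeta_0}\zeta_0$ is nonzero and null; let $\zeta$ be its normalization. The $u_i$ then have distinct restrictions to $x+\C\zeta_0+\C\zeta$. Hence the homomorphisms
\[
 \cB_\zeta\to\C((z)),\qquad P\mapsto\sum_k\frac{z^k}{k!}\,\partial_0^kP[u_i](x,0),
\]
are distinct. Dedekind's lemma gives (iii).
\end{proof}

\subsection{The Navier--Stokes Equations}

Take $e',e''$ to be the coordinate vectors, write $u=(u^1,u^2)$, and set
\[
 b=\tfrac14(u^1+\ii u^2)=\tfrac\ii2\db\psi,\qquad c=\tfrac14(-u^1+\ii u^2)=\tfrac\ii2\partial\psi .
\]
In this subsection we divide $\cD$ by the constant $\ii/2$, so that $\cD b=(\mu+\db)a$ and $\cD c=(\lambda+\partial)a$. Up to an operator of first order in space,
\[
 L=16\big(\partial\db-\tfrac14\partial_t-b\,\partial+c\,\db\big)\partial\db .
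\]
Hence $Q$ is a polynomial in $\lambda^{-1},\mu^{-1}$, and $a=\sum_{j,l\geq0}a_{j,l}\lambda^{-j}\mu^{-l}$. Let $a_+=\sum_ja_{j,0}\lambda^{-j}$ and $a_-=\sum_la_{0,l}\mu^{-l}$. The coefficients of $\mu^2$ and of $\lambda^2$ in \eqref{parametrix} give
\begin{equation}\label{edges}
 (\lambda+\partial+c)(\lambda+\partial)a_+=\lambda^2,\qquad
 (\mu+\db-b)(\mu+\db)a_-=\mu^2 .
\end{equation}
Put $a_{j,-1}=0$, and define
\[
 \cB=\C[b,b^{(1)},b^{(2)},\dots],\qquad R_kP=X_{0,1-k}P+a_{0,k-1}P,\quad k\geq0 .
\]

\begin{lemma}[Generation]\label{lem:generate}
The operators $R_k$ preserve $\cB$, and $R_11=1$. The smallest subspace $V$ that contains $1$ and is invariant under all $R_k$ is $\cB$.
\end{lemma}

\begin{proof}
Let $v=b^{(1)}-b^2/2$, and use $b,v,v^{(1)},\dots$ as free generators of $\cB$. In these variables,
\[
 \db=(v+b^2/2)\,\partial_b+\sum_jv^{(j+1)}\partial_{v^{(j)}},\qquad [\partial_b,\db]=b\,\partial_b .
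\]
The $\lambda^0$ part of $\cD b$ is $\beta=(\mu+\db)a_-$. By \eqref{edges}, $(\mu+\db-b)\beta=\mu^2$, so
\[
 \beta=\sum_{k\geq0}\alpha_k\mu^{1-k},\qquad \alpha_k=(b-\db)^k1 .
\]
The $\lambda^0$ part of $\cD v$ is $(\mu+\db-b)\beta=\mu^2$, and that of $\cD v^{(j)}$ is $\mu^{j+2}$. Thus $X_{0,1-k}=\alpha_k\partial_b$ on $\cB$. Applying $\partial_b$ to the equation for $\beta$ gives $(\mu+\db)\partial_b\beta=\beta$, that is, $a_-=\partial_b\beta$. Therefore
\[
 R_kP=\partial_b(\alpha_kP).
\]
Since $\alpha_1=b$, the first two assertions follow.

Let $\mathfrak g$ be the space of $\alpha\in\cB$ such that $P\mapsto\partial_b(\alpha P)$ preserves $V$. Taking commutators shows that $\mathfrak g$ is closed under $[\alpha,\tilde\alpha]=\alpha\,\partial_b\tilde\alpha-\tilde\alpha\,\partial_b\alpha$. It contains $1$, $b$, $\alpha_2=b^2/2-v$, and $[b,\alpha_2]=b^2/2+v$. So it contains $b^2$ and $v$. If $s,\tilde s$ do not depend on $b$, then
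\[
 [s,b^2]=2sb,\qquad [sb,b^2]=sb^2,\qquad [\tilde s,sb]=s\tilde s .
\]
The elements $s\in\mathfrak g$ that do not depend on $b$ thus form an algebra, and $sb,sb^2\in\mathfrak g$ for each of them.

The operator $b-\db$ preserves polynomials of degree at most two in $b$, because the cubic terms cancel. By induction, for $k\geq2$, $\alpha_k$ equals $\pm v^{(k-2)}$ plus such a polynomial with coefficients in $\C[v,\dots,v^{(k-3)}]$. A second induction gives $v^{(j)}\in\mathfrak g$ for all $j$. Hence $sb\in\mathfrak g$ for all $s\in\C[v,v^{(1)},\dots]$. Finally, $\partial_b(sb\cdot1)=s$ and $\partial_b(b^2\cdot sb^j)=(j+2)sb^{j+1}$, so $V=\cB$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chain} for \eqref{ns}]
Let $\widehat P=\sum_kz^k\partial^kP/k!$. This is a ring homomorphism $\cR\to\cR[[z]]$, and \eqref{commute} gives
\begin{equation}\label{shift}
 \cD\widehat P=e^{\lambda z}\,\widehat{\cD P}.
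\end{equation}
Define $h\in\cR[[z]]$ by $\partial_zh=1+\widehat c\,h$ and $h(0)=0$. Let $V_0=\C$ and $V_{j+1}=\sum_kR_kV_j$. By Lemma~\ref{lem:generate} these spaces increase to $\cB$. Let $W_j$ be spanned by the coefficients of the series $h\widehat P$, $P\in V_j$.

To prove (i), put $\mathsf d=\lambda+\partial_z$. By \eqref{edges},
\[
 \mathsf d\big(h\,\mathsf d\widehat a_+-\widehat a_+\big)=h\,(\mathsf d+\widehat c)\,\mathsf d\widehat a_+=\lambda^2h .
\]
Invert $\mathsf d$ as a series in $\lambda^{-1}$ and set $z=0$. This gives $a_+=\sum_{j\geq0}(-\lambda)^{-j}\partial_z^{j+1}h(0)$, so the coefficients of $a_+$ span $W_0$. Regard $\be$ as a complex number. Then $\be\cdot u=2\bar\be b-2\be c$, and the coefficient of $\mu^1$ in $\cD(\be\cdot u)$ is $2\bar\be a_+$. This proves (i).

For (ii), choose $P\in V_j$ and $k$ with $\ell(h\,\widehat{R_kP})\neq0$. Write $X_p=X_{p,1-k}$. Neither $a$ nor $\cD P$ contains positive powers of $\lambda$. For $p\geq0$, \eqref{shift} therefore gives
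\[
 X_p\widehat P=\sum_{i\geq0}\frac{z^{p+i}}{(p+i)!}\widehat{X_{-i}P},\qquad
 X_p\widehat c=\partial_z\varphi_p,\qquad
 \varphi_p=\sum_{i\geq0}\frac{z^{p+i}}{(p+i)!}\,\widehat a_{i,k-1}.
\]
Applying $X_p$ to the equation for $h$, we find $X_ph=h\varphi_p-\rho_p$, where $\partial_z\rho_p=\widehat c\,\rho_p+\varphi_p$ and $\rho_p(0)=0$. All of $X_p\widehat P$, $\varphi_p$, $\rho_p$ are divisible by $z^p$. Each coefficient of $p!\,z^{-p}\rho_p$ is $O(1/p)$, by the recursion for the coefficients of $\rho_p$. Hence
\[
 p!\,z^{-p}X_p(h\widehat P)\longrightarrow h\big(\widehat{X_0P}+\widehat a_{0,k-1}\widehat P\big)=h\,\widehat{R_kP}\qquad(p\to\infty).
\]
Each coefficient converges within a fixed finite-dimensional subspace of $\cR$, so we may apply $\ell$. The series $\ell(X_p(h\widehat P))$ is thus nonzero for large $p$, and it is divisible by $z^p$. If $P_0,P_1,\ldots\in W_j$ are the coefficients of $h\widehat P$, the matrix $(\ell(X_pP_i))_{p,i}$ consequently has infinite rank. Its $i$th column consists of coefficients of $\ell(\cD P_i)$, which proves (ii).

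For (iii), consider the homomorphisms $\cB\to\C((z))$ given by $P\mapsto\widehat P[u_i](x,0)$. Their values on the $b^{(l)}$ contain the full spatial Taylor series of $u_i^1+\ii u_i^2$ at $x$. By analyticity they are distinct. Also $h[u_i](x,0)=z+O(z^2)$ is nonzero. Dedekind's lemma gives $P\in\cB$ with $\sum_i\kappa_i\,(h\widehat P)[u_i](x,0)\neq0$.
\end{proof}

\subsection{Generic Independence}

\begin{theorem}[Independence of responses]\label{thm:indep}
For either equation, there is a residual set $\mathcal G_0\subset\cF$ such that, for $f\in\mathcal G_0$ and every sensor, the series
\[
 \Sigma(w)=\cD(\be\cdot u)[w](x^*,0),\qquad w\in\cA_f,
\]
form a linearly independent family.
\end{theorem}

\begin{proof}
Fix $n,l\geq1$. Let $\Theta$ be the set of $(x,\kappa)\in[0,2\pi]^d\times\C^n$ with $|\kappa|=1$, so that $s=d+2n$. Let $Z$ be given by $\|u_i(0)-u_{i'}(0)\|_\cH\geq1/l$ for $i\neq i'$. Each point of $Z_f$ defines a functional \eqref{ell}. Let $\mathcal O_j$ be the set of $f$ for which all these functionals are nonzero on $W_j$. It is open by (P2).

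Let $f\in\mathcal O_{j+1}$, and fix $r>2(nD_f+s)$. By Proposition~\ref{prop:chain}(ii) and compactness of $Z_f$, there are finitely many $P_i\in W_j$ with the following property. At each point of $Z_f$, either some $\ell(P_i)$ is nonzero, or the $\ell(\cD P_i)$ span a space of dimension at least $r$. Proposition~\ref{prop:remove}, applied to $\Gamma=(\ell(P_i))_i$, shows that $f\in\overline{\mathcal O_j}$. By induction, every $\mathcal O_j$ lies in $\overline{\mathcal O_0}$.

By (P4), Proposition~\ref{prop:chain}(iii), and compactness, each trigonometric polynomial in $\cF$ belongs to some $\mathcal O_j$. Hence $\mathcal O_0$ is dense. Let $\mathcal G_0$ be the intersection of the sets $\mathcal O_0$ over all $n$ and $l$, and apply Proposition~\ref{prop:chain}(i).
\end{proof}

\section{Exact Delay Closure}\label{sec:closure}

\subsection{Closure on the Attractor}

\begin{theorem}[Exact closure]\label{thm:main}
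For \eqref{heat} and for \eqref{ns}, there is a residual set $\mathcal G\subset\cF$ with the following properties. Let $f\in\mathcal G$, let $r$ be an integer with
\[
 r>4D_f+2d+4,
\]
and take any sensor and any $\tau>0$.
\begin{itemize}
\item[(a)] There is a uniformly continuous $F:\R^r\to\R$ such that \eqref{closure} holds for all $u\in\cA_f$ and all $k\in\mathbb Z$.
\item[(b)] If two distinct elements of $\cA_f$ have the same readings $y_0,\dots,y_{r-1}$, then each has a period in $\{\tau,\dots,2r\tau\}$. For \eqref{heat} both are steady states. For \eqref{ns} both are steady states if $r\tau<T_f$, where $T_f>0$ depends only on $f$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $r,l\geq1$. Let $\Theta=[0,2\pi]^{d+1}\times[1/l,l]$ parametrize $x^*$, the angle of $\be$ (unused for \eqref{heat}), and $\tau$. Thus $s=d+2$. With $n=2$, consider the test map
\[
 \Gamma_k=\be\cdot u(x^*,k\tau)-\be\cdot v(x^*,k\tau),\qquad 0\leq k<r .
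\]
The condition $\dim\cK_r(u,v)=r$ says that $\det(\int\varphi_j\,d\nu_k)\neq0$ for some continuous functions $\varphi_0,\dots,\varphi_{r-1}$ on $\cH$. It defines an open subset of the metrizable space $C(\R;\cH)^2\times\Theta$, and hence a countable union of closed sets $Z$. Fix one of them.

For $f\in\mathcal G_0$, the rank of $\Gamma$ is $r$ throughout $Z_f$. Indeed, $\cD\Gamma_k=\int\Sigma\,d\nu_k$ because the equation is autonomous. By Theorem~\ref{thm:indep}, a linear relation among these series is a linear relation among the $\nu_k$. Proposition~\ref{prop:remove} now shows that, within the open set $\{f:4D_f+2d+4<r\}$, the forces for which $\Gamma$ vanishes somewhere on $Z_f$ form a nowhere dense set. Let $\mathcal G$ be the complement of the union of these sets over $r$, $l$, and $Z$.

Let $f\in\mathcal G$. Any pair with the same first $r$ readings has $\dim\cK_r<r$, so Lemma~\ref{lem:krylov} applies. In particular, $y_r$ is constant on the fibers of the continuous map $u\mapsto(y_{r-1},\dots,y_0)$ on the compact set $\cA_f$. It is therefore a continuous function on the image. Extend this function continuously to $\R^r$ with compact support. Invariance of $\cA_f$ gives (a).

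The first statement in (b) is also part of Lemma~\ref{lem:krylov}. Equation \eqref{heat} is a gradient flow, so its periodic solutions are steady. For a periodic solution of \eqref{ns}, let $w=u_t$. Then $w_t-\Delta w$ is the divergence-free part of $-u\cdot\nabla w-w\cdot\nabla u$. Taking $L^2$ norms and integrating over a period, we get
\[
 \int\|w_t\|^2+\|\Delta w\|^2\leq C\int\|w\|_{H^1}^2\leq\int\|\Delta w\|^2+C_f\|w\|^2 .
\]
Since $w$ has time average zero, Wirtinger's inequality shows that either $w=0$ or the period is at least $2\pi/\sqrt{C_f}$. Take $T_f=\pi/\sqrt{C_f}$.
\end{proof}

\begin{remark}
Steady states cannot be excluded in (b). If \eqref{ns} has two of them, each component of their difference has mean zero and so vanishes at some sensor. Such coincidences obstruct reconstruction of the state, but they do not affect closure.
\end{remark}

\subsection{Minimal Memory Length}

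By \eqref{dim}, Theorem~\ref{thm:main} gives closures of order $O((1+K)^{d/2})$ for \eqref{heat} and, for large $G$, of order $O(G^{2/3}\log^{1/3}G)$ for \eqref{ns}. Neither power can be lowered, however the sensor and the interval are chosen.

\begin{theorem}[Lower bound]\label{thm:lower}
There is $c>0$, depending only on $d$, with the following property. For \eqref{heat} with $K>0$ and for \eqref{ns}, there is a nonempty open set $\mathcal O\subset\cF$ such that, for $f\in\mathcal O\cap\mathcal G$, every sensor, and every $\tau>0$, any recurrence \eqref{closure} valid on $\cA_f$ has
\[
 r\geq c(1+K)^{d/2}\quad\text{or}\quad r\geq cG^{2/3},
\]
respectively. Continuity of $F$ is not assumed. For \eqref{ns}, $\mathcal O$ can be chosen with $G$ arbitrarily large.
\end{theorem}

\begin{proof}
Suppose that $f\in\mathcal G$ has a steady state $u^*$ with $n$ unstable eigenvalues, counted with multiplicity. Its local unstable manifold is an $n$-dimensional disc in $\cA_f$ that contains no periodic point other than $u^*$. If \eqref{closure} holds with order $r$, two points of the disc with the same first $r$ readings have the same readings for all $k\geq0$. By Theorem~\ref{thm:main}(b) they coincide. The disc thus maps continuously and injectively into $\R^r$, and invariance of domain gives $r\geq n$.

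A steady state with invertible linearization persists for nearby forces, and so do its unstable eigenvalues. It remains to find one with $n$ large. For \eqref{heat}, take a constant $u^*$ such that $g'(u^*)\in(K/2,K)$ is not an integer, and take $f=-g(u^*)$. Then $n$ is at least the number of $\xi\in\mathbb Z^d$ with $|\xi|^2\leq K/2$.

For \eqref{ns}, Liu \cite{Liu} constructed smooth steady Kolmogorov flows $u^*$ with arbitrarily large $G$ and at least $cG^{2/3}$ unstable eigenvalues. For $t$ near $1$, the field $tu^*$ is a steady state for a nearby force and has no fewer unstable eigenvalues. Its linearization has the form $\Delta(I+tA)$ with $A$ compact, and this is invertible for all $t\neq1$ close to $1$.
\end{proof}

\subsection{Closure after Burn-In}

The same recurrence applies approximately to transients and to discretized solutions.

\begin{corollary}[Mesh-independent prediction]
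Let $f,\tau,r,F$, and the sensor be as in Theorem~\ref{thm:main}. Fix a bounded set $E\subset\cH$, a horizon $n\geq1$, and $\varepsilon>0$. There are $k_0$ and $\delta>0$ with the following property. If $U_0,U_1,\ldots\in E$ satisfy $\|U_{k+1}-\Phi_\tau U_k\|_\cH\leq\delta$, then \eqref{closure}, started from any $r$ consecutive readings $\be\cdot U_k(x^*)$ with $k\geq k_0$, predicts the next $n$ readings within $\varepsilon$.
\end{corollary}

\begin{proof}
By uniform continuity of $F$, it suffices that $U_k,\dots,U_{k+r+n-1}$ lie close enough to an orbit on $\cA_f$. By (P3), this holds if $\delta$ and the distance from $U_k$ to $\cA_f$ are small. Choose $k_0$ so that $\Phi_{k_0\tau}E$ is close to $\cA_f$. Since $\|U_k-\Phi_{k_0\tau}U_{k-k_0}\|_\cH\leq C(k_0)\delta$, it remains to take $\delta$ small.
\end{proof}

Thus one function $F$, one order $r$, and one burn-in length serve every discretization that stays in $E$ and has a sufficiently small one-step error in $\cH$, whatever its number of unknowns.

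\section{Summary}

For generic smooth steady forces, each point observable of the periodic problems \eqref{heat} and \eqref{ns} obeys an exact finite recurrence on the attractor, at every sampling interval. The order is controlled by the Lyapunov dimension, and its worst-case growth is determined up to a constant for \eqref{heat} and up to a logarithm for \eqref{ns}.

The argument has limits. Genericity is topological, so no particular force is certified. We obtain no modulus of continuity for $F$, and hence no rate for the burn-in and no quantitative bound on noise amplification. The quadratic error in Proposition~\ref{prop:remove} leads to $4D_f$ where the count of Takens would suggest $2D_f$. Domains with boundary are not treated.

\begin{thebibliography}{99}
\small
\bibitem{CI} V.~V. Chepyzhov and A.~A. Ilyin, \emph{On the fractal dimension of invariant sets; applications to Navier--Stokes equations}, Discrete Contin. Dyn. Syst., 10 (2004), pp.~117--135.
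\bibitem{CX} V. Churchill and D. Xiu, \emph{Flow map learning for unknown dynamical systems: Overview, implementation, and benchmarks}, J. Mach. Learn. Model. Comput., 4 (2023), pp.~173--201.
\bibitem{CFT} P. Constantin, C. Foias, and R. Temam, \emph{On the dimension of the attractors in two-dimensional turbulence}, Phys. D, 30 (1988), pp.~284--296.
\bibitem{DO} A. Douady and J. Oesterl\'e, \emph{Dimension de Hausdorff des attracteurs}, C. R. Acad. Sci. Paris S\'er. A, 290 (1980), pp.~1135--1138.
\bibitem{FerT} A.~B. Ferrari and E.~S. Titi, \emph{Gevrey regularity for nonlinear analytic parabolic equations}, Comm. Partial Differential Equations, 23 (1998), pp.~1--16.
\bibitem{FT84} C. Foias and R. Temam, \emph{Determination of the solutions of the Navier--Stokes equations by a set of nodal values}, Math. Comp., 43 (1984), pp.~117--133.
\bibitem{FT89} C. Foias and R. Temam, \emph{Gevrey class regularity for the solutions of the Navier--Stokes equations}, J. Funct. Anal., 87 (1989), pp.~359--369.
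\bibitem{FR} P.~K. Friz and J.~C. Robinson, \emph{Parametrising the attractor of the two-dimensional Navier--Stokes equations with a finite number of nodal values}, Phys. D, 148 (2001), pp.~201--220.
\bibitem{HXZ} X. Han, D. Xiu, and L.~T. Zikatanov, \emph{Delay closure of observable dynamics for the heat equation}, arXiv:2611.19040, 2026.
\bibitem{Henry} D. Henry, \emph{Geometric Theory of Semilinear Parabolic Equations}, Lecture Notes in Math. 840, Springer, 1981.
\bibitem{JT} D.~A. Jones and E.~S. Titi, \emph{Upper bounds on the number of determining modes, nodes, and volume elements for the Navier--Stokes equations}, Indiana Univ. Math. J., 42 (1993), pp.~875--887.
\bibitem{KKZ} V. Kalantarov, A. Kostianko, and S. Zelik, \emph{Determining functionals and finite-dimensional reduction for dissipative PDEs revisited}, arXiv:2111.04125, 2021.
\bibitem{KR} I. Kukavica and J.~C. Robinson, \emph{Distinguishing smooth functions by a finite number of point values, and a version of the Takens embedding theorem}, Phys. D, 196 (2004), pp.~45--66.
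\bibitem{Liu} V.~X. Liu, \emph{A sharp lower bound for the Hausdorff dimension of the global attractors of the 2D Navier--Stokes equations}, Comm. Math. Phys., 158 (1993), pp.~327--339.
\bibitem{LX} X. Liu and D. Xiu, \emph{Predictability of observables of dynamical systems}, arXiv:2603.20641, 2026.
\bibitem{NV} R. Navarrete and D. Viswanath, \emph{Delay embedding of periodic orbits using a fixed observation function}, arXiv:1710.00128, 2017.
\bibitem{Rob05} J.~C. Robinson, \emph{A topological delay embedding theorem for infinite-dimensional dynamical systems}, Nonlinearity, 18 (2005), pp.~2135--2143.
\bibitem{SYC} T. Sauer, J.~A. Yorke, and M. Casdagli, \emph{Embedology}, J. Stat. Phys., 65 (1991), pp.~579--616.
\bibitem{Takens} F. Takens, \emph{Detecting strange attractors in turbulence}, in Lecture Notes in Math. 898, Springer, 1981, pp.~366--381.
\bibitem{Temam} R. Temam, \emph{Infinite-Dimensional Dynamical Systems in Mechanics and Physics}, 2nd ed., Springer, 1997.
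\bibitem{TC} Y. Tong and P. Chen, \emph{From sparse sensors to continuous fields: STRIDE for spatiotemporal reconstruction}, arXiv:2602.04201, 2026.
\end{thebibliography}

\end{document}
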